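# Subexponential Binary Decision Diagrams for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**In this letter, we bound the number of nodes that a binary decision diagram (BDD) needs to express a neural network with $n$ nodes. The network may have any depth and any connections, and each input variable takes finitely many values. We show that for any network with Heaviside activation functions and arbitrary real weights, there exists an equivalent BDD with $2^{\tilde O(\sqrt n)}$ nodes. Up to logarithmic factors in the exponent, this equals the best known bound for Boolean circuits with $n$ two-input gates, although the network may have about $n^2$ real parameters. We also show that $2^{\tilde O(n^{2/3})}$ nodes suffice for rectified linear networks with finite precision weights and exact arithmetic, and for sigmoid networks with bounded weights and an exponentially small margin. Thus the $2^{\Omega(n)}$ gap between these networks and decision trees has no counterpart for BDDs. The main tool is a method that resolves a chain of adaptive comparisons in polylogarithmically many rounds while recording only polylogarithmically many bits per comparison.**

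## 1 Introduction

A basic way to compare two learning models is to ask how many nodes one needs to express the other. For neural networks and decision trees, the answer is extreme. Every tree has an equivalent network of linear size, whereas the $d$-bit parity function has a network with $O(d)$ nodes and needs a tree with $2^d$ leaves.

Kumano and Akutsu (2022) extended this comparison to binary decision diagrams (BDDs), in which a variable may be tested any number of times. They showed that networks simulate BDDs with a linear number of nodes. They then asked for a function family that networks represent efficiently but that requires exponentially many BDD nodes.

It is natural to expect a gap like that for trees. Each node of a dense deep network depends on all earlier nodes, so a BDD seems forced to remember $n$ values, which takes $2^{\Omega(n)}$ nodes. The square-root space simulation of Williams (2025) does not change this expectation, because its exponent is the square root of the size of a two-input circuit, and a dense network has about $n^2$ edges.

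We show that the expectation is false. Let $d$ be the number of input variables and $q$ the number of values of each. The notation $\tilde O$ hides powers of $\log(2ndq)$. Table 1 lists the results.

Table 1: Size of an Equivalent BDD for a Network with $n$ Nodes.

| Activation | Assumption | BDD nodes |
|---|---|---|
| Heaviside (theorem 1) | None | $2^{\tilde O(\sqrt n)}$ |
| ReLU, piecewise linear (theorem 2) | $w$-bit weights between nodes | $2^{\tilde O(n^{2/3}w^{1/3})}$ |
| Sigmoid, tanh (theorem 3) | Real weights bounded by $2^w$, margin $2^{-\mathrm{poly}}$ | $2^{\tilde O(n^{2/3}w^{1/3})}$ |

For Heaviside networks, and for the others when $w\le n^{1-\epsilon}$, the question therefore has a negative answer if "exponential" means $2^{\Omega(n)}$, as it does for parity and trees. We do not settle the weaker version, which asks for a gap of $2^{n^\epsilon}$. Such a gap for Heaviside networks on Boolean inputs would separate the classes P/poly and L/poly.

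Sections 2 and 3 give related work and definitions. Section 4 collects three lemmas used throughout. Section 5 treats Heaviside networks and contains the main new argument. Section 6 treats ReLU (rectified linear unit) and sigmoid networks. We close with open problems.

## 2 Related Work

Networks have been compiled into ordered BDDs for verification and explanation (Shi, Shih, Darwiche, & Choi, 2020). For such diagrams, an exponential blowup is unavoidable. Bova, Capelli, Mengel, and Slivovsky (2014) gave conjunctions of $O(d)$ clauses that need $2^{\Omega(d)}$ nodes in a model containing all read-once BDDs, and these conjunctions are networks with $O(d)$ nodes. Repeated tests are therefore essential to our results.

Cook and Mertz (2024) found a space-efficient algorithm for tree evaluation. Williams (2025) cut a computation into blocks and applied this algorithm to simulate time $t$ on a multitape Turing machine in space $O(\sqrt{t\log t})$. He deduced that bounded fan-in circuits of size $s$ have branching programs, that is, BDDs on Boolean variables, of size $2^{\tilde O(\sqrt s)}$. Shalunov (2025) sharpened this to $2^{O(\sqrt{s\log s})}$. For one-tape machines, the exponent has since been lowered to $2/5$ (OpenAI, 2026).

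We take from this work the Cook–Mertz algorithm and the division into blocks. These suffice for Heaviside networks with small integer weights, where a block of $t$ nodes receives $t$ short sums from the rest of the network. The difficulty addressed here is that the sums are long in general. A single threshold node can require weights of $\Omega(n\log n)$ bits (Håstad, 1994), and the values in a deep ReLU network become long even if its weights are short. Nor can a long number be replaced by one short message that supports comparisons (see Sen & Venkatesh, 2003).

Our proofs use several classical ideas. Nisan (1993) performed a single comparison by hashing prefixes, and decoding from hashes with side information goes back to Slepian and Wolf (1973). Lemma 3 follows the pattern of parallel carry computation (Ladner & Fischer, 1980). Newton's method has been used to evaluate sequential networks in parallel (Lim, Zhu, Selfridge, & Kasim, 2024). To our knowledge, lemma 4 and the three theorems are new.

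## 3 Definitions

The domain is $S=S_1\times\cdots\times S_d$, where each $S_i$ is a set of at most $q$ real numbers. Every finite subset of $R^d$ lies in such a product. We put $\Lambda=\log_2(2ndq)$, and "polynomial" means $(ndq)^{O(1)}$. The Heaviside function $H(z)$ is 1 if $z\ge0$ and 0 otherwise. The sign of a number is $-$, $0$, or $+$.

**3.1 Binary Decision Diagrams.** We use the model of Kumano and Akutsu (2022).

**Definition 1** *(BDD). A BDD is a rooted directed acyclic graph. Each internal node compares one variable with a constant and has one outgoing edge for each of the two outcomes. Each sink carries a class. The output on $\mathbf x$ is the class of the sink that $\mathbf x$ reaches.*

For $v\in S_i$, the *input bit* $X_{iv}$ is 1 if $x_i=v$ and 0 otherwise. A BDD can read it with two tests.

**3.2 Neural Networks.** We allow all skip connections and do not count input nodes.

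**Definition 2** *(Neural Network). A network with $n$ nodes and activation function $f$ computes, for $k=1,\dots,n$,*

$$z_k=\xi_k+\sum_{j<k}W_{kj}y_j,\qquad y_k=f(z_k),\qquad \text{where }\ \xi_k=b_k+\sum_iA_{ki}x_i. \tag{3.1}$$

*One node is designated for each class. The output is the class whose node has the largest $z_k$, with ties broken in a fixed order.*

Absorbing the bias, we can write $\xi_k=\sum_{i,v}a_{kiv}X_{iv}$ on $S$.

A comparison between two classes is the value $H(z)$ at one extra node, whose weights are differences of the given weights. A BDD can scan the classes while remembering the best so far, using at most $n^2$ diagrams for such comparisons. This factor is absorbed in our bounds. Hence, in all proofs, we assume that the output is $H(z_n)$.

A *block* $J$ is a set of consecutive nodes. Its *incoming sums* are

$$u_k=\xi_k+\sum_{j<\min J}W_{kj}y_j\qquad(k\in J). \tag{3.2}$$

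They determine all values in $J$.

**3.3 Table Circuits.** Our constructions pass through the following model.

**Definition 3** *(Table Circuit). A table circuit of fan-in $B$ is an acyclic circuit in which each gate computes an arbitrary Boolean function of at most $B$ bits. It may have many outputs. Its depth is the largest number of gates on a path.*

The number of gates is unrestricted. Thus one layer computes any function of $B$ bits, however long its output is. We use the standard facts that two-input gates can add $M$ integers of $L$ bits in depth $O(\log(2ML))$, and can compare, multiply, or divide two such integers in depth $O(\log 2L)$ (Beame, Cook, & Hoover, 1986; Vollmer, 1999).

## 4 Table Circuits and Binary Decision Diagrams

**4.1 Simulation of Table Circuits.** The following lemma and its proof are due to Cook and Mertz (2024). We include the proof in the form that we need.

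**Lemma 1.** *A Boolean function computed from the input bits by a table circuit of fan-in $B\ge2$ and depth $h$ has a BDD with $2^{O((B+h)\log B)}$ nodes.*

**Proof.** Choose a prime $p$ with $B+1<p\le 2B+2$. Let $P_g$ be the multilinear polynomial over $F_p$ that agrees with gate $g$ on Boolean arguments. Its degree is less than $p-1$. The sum of $a^e$ over nonzero $a\in F_p$ is $-1$ for $e=0$ and is 0 for $0<e<p-1$. Hence, for all vectors $\tau$ and $v$,

$$\sum_{a\ne0}P_g(a\tau+v)=-P_g(v). \tag{4.1}$$

We use $B+1$ registers over $F_p$. For $s=\pm1$, we construct a program $\mathrm{ADD}(g,r,s)$ that adds $s$ times the value of $g$ to register $r$ and restores all other registers, whatever their initial contents. For an input bit, this is one instruction. For a gate with inputs $g_1,\dots,g_m$, choose distinct registers $r_1,\dots,r_m\neq r$. For each $a\neq0$, do the following:

1. Multiply each $r_i$ by $a$, and then run $\mathrm{ADD}(g_i,r_i,1)$ for each $i$.
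2. Subtract $sP_g(r_1,\dots,r_m)$ from $r$.
3. Run $\mathrm{ADD}(g_i,r_i,-1)$ for each $i$, and then divide each $r_i$ by $a$.

This is correct by equation 4.1. The program for the output gate is a fixed list of $(O(pB))^h$ instructions, each reading at most one input bit. Start it with all registers zero. The pairs consisting of a position in the list and the register contents form a BDD with $(O(pB))^hp^{B+1}$ nodes. □

**4.2 Real Parameters and Long Integers.** The next lemma is the usual argument for bounding threshold weights (Muroga, 1971).

**Lemma 2.** *Consider a point $a\in R^N$ and finitely many affine functions whose coefficients and constant terms are integers of absolute value at most $K\ge 1$. There is a rational point at which each function has the same sign as at $a$, and whose numerators and common denominator have $O(N\log(2NK))$ bits.*

**Proof.** Homogenize with a new coordinate $a_0>0$. Replace each condition "$>0$" by "$\ge1$" and each "$<0$" by "$\le-1$." By scaling, the resulting polyhedron is nonempty. A minimal face is the solution set of a subsystem of the constraints taken as equations. By Cramer's rule, it contains a point whose numerators and common denominator are at most $((N+1)K)^{N+1}$ in absolute value. Divide this point by its coordinate $a_0$. □

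We next locate a vector of long integers among many hyperplanes, with a fan-in that does not depend on the length of the integers.

**Lemma 3.** *Let $\mathcal H$ be a set of $M\ge1$ functions $\ell(u)=c\cdot u-e$, where $c\in Z^t$, $\|c\|_1\le K$, $K\geq1$, and $e$ is any integer. For vectors $u$ of $L$-bit integers, any function of the signs of $(\ell(u))_{\ell\in\mathcal H}$ has a table circuit of fan-in $O(t\log(2MK))$ and depth $O(\log 2L)$.*

**Proof.** After a translation, assume that $0\le u_k<2^L$. Take $K$ to be an integer, and let $\mathrm{clip}$ truncate an integer to $[-K-1,K+1]$. Write $e=e^*2^L+e'$ with $0\le e'<2^L$.

For an interval $I$ of digit positions, let $u_I$ and $e_I$ be the vector and the integer formed by the digits of $u$ and $e'$ in $I$. Define

$$\phi_{I,\ell}(s)=\mathrm{clip}\left(s2^{|I|}+c\cdot u_I-e_I\right). \tag{4.2}$$

Since $|c\cdot u_I-e_I|\le(K+1)(2^{|I|}-1)$, we have $\phi_{I,\ell}(s)=\phi_{I,\ell}(\mathrm{clip}(s))$ for every integer $s$. Consequently, if $I$ splits into a high part $I_1$ and a low part $I_0$, then

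$$\phi_{I,\ell}=\phi_{I_0,\ell}\circ\phi_{I_1,\ell}. \tag{4.3}$$

Call the family $(\phi_{I,\ell})_{\ell\in\mathcal H}$ the *type* of $u_I$. It is determined by the signs of $M'=M(2K+3)^2$ affine functions of $u_I$, one for each $\ell$, each clipped argument, and each clipped value. Any $M'$ affine functions on $R^t$ have at most $\sum_{i\le t}2^i\binom{M'}i\le(2M'+1)^t$ sign vectors. Thus the types for each $I$ can be numbered with $O(t\log(2MK))$ bits.

For a single position, the type is a function of $t$ bits. By equation 4.3, one layer of tables merges the types of two adjacent intervals. A balanced tree of merges gives the type of the whole interval. This type determines the sign of each $\ell(u)$, which is the sign of $\phi_{I,\ell}(-e^*)$. □

## 5 Comparison of Heaviside Networks and Binary Decision Diagrams

In a block of $t$ Heaviside nodes, node $k$ compares $u_k$ with a threshold that depends on the earlier outcomes in the block. There can be $2^{k-1}$ such thresholds. Evaluating the nodes in turn takes $t$ rounds, while a single table would have to read the ranks of all $u_k$, about $t^2$ bits. We show that a few rounds and about $t$ bits suffice simultaneously.

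**5.1 Chains of Adaptive Comparisons.** Let $t\ge2$ and $m=t+1$. Fix arbitrary functions $\theta_k:\{0,1\}^{k-1}\to\{0,1\}^m$ for $k=1,\dots,t$. For $y\in\{0,1\}^t$, write $\theta_k(y)$ for $\theta_k(y_1,\dots,y_{k-1})$.

An input consists of strings $v_1,\dots,v_t\in\{0,1\}^m$ such that $v_k$ is not in the range of $\theta_k$. Its *true path* $y^*\in\{0,1\}^t$ is defined successively by

$$y^*_k=1\iff v_k>\theta_k(y^*)\quad\text{in lexicographic order}. \tag{5.1}$$

**Lemma 4.** *The true path is computed by a table circuit of fan-in $O(t\log^5t)$ and depth $O(\log^3t)$.*

The idea is that a comparison is hard only when the threshold shares a long prefix with $v_k$, and then the path predicts that prefix. A path with $c$ unresolved comparisons is described by $c$ bits, and the true path makes $c$ correct predictions that can be checked against hashes. We search for any paths that make many predictions relative to their description length. They need not be the true path, because a verified prefix is useful no matter which path suggested it.

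**Proof.** We first give a randomized procedure that writes a short *record*. Put

$$\mu=\lfloor\log_2m\rfloor+1,\quad N=t\mu,\quad R=\lfloor\log_2N\rfloor+1,$$
$$P=\lfloor2\mu\ln N\rfloor+1,\quad g=\lceil\log_2(8PR)\rceil,\quad s=8R+2g. \tag{5.2}$$

The procedure has $P$ phases of $R$ rounds each. At the start of a phase, the record and the random choices determine a prefix $p_k$ of each $v_k$. Initially these prefixes are empty. They are never written out, and their total length may exceed that of the record.

*Admissible paths.* Position $k$ is *open* for $y$ if $p_k$ is a prefix of $\theta_k(y)$. If it is not open, then $p_k$ determines the result of comparing $v_k$ with $\theta_k(y)$. Call $y$ *admissible* if $y_k$ equals this result at every position that is not open. Let $c(y)$ be the number of open positions. The true path is admissible.

Generate a path from left to right, tossing a fair coin at open positions and taking the forced result elsewhere. Each admissible $y$ occurs with probability $2^{-c(y)}$. Thus

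$$\sum_{y\text{ admissible}}2^{-c(y)}=1. \tag{5.3}$$

In particular, at most $2^c$ admissible paths have $c(y)\le c$. If $c(y^*)=0$, then $y^*$ is the only admissible path.

*One phase.* An *item* is a pair $(k,i)$ with $i\ge0$ and $|p_k|+2^i\le m$. There are at most $N$ items. The *value* of $(k,i)$ is the prefix of $v_k$ of length $|p_k|+2^i-1$. The *prediction* of $y$ for this item is the prefix of $\theta_k(y)$ of the same length.

The items, the admissible paths, and $c$ stay fixed throughout the phase. At first all items are *pending*. A round has three steps:

1. For each pending item, choose a fresh, independent, uniformly random hash function from strings of length at most $m$ to $\{0,1\}^s$. Record the hash of the item's value.
2. Look for an admissible $y$ and a set $I$ of pending items, not yet claimed in this round, such that $2R|I|>c(y)$ and every prediction of $y$ on $I$ has the recorded hash. *Claim* these predictions as the values of the items in $I$. Repeat, choosing by a fixed rule, until no such pair $(y,I)$ exists. This step is a function of the record and the hash functions, so nothing is written.
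3. For each claimed item $(k,i)$, record whether the claim is correct, and record bit number $|p_k|+2^i$ of $v_k$. Correctly claimed items are *learned*, wrongly claimed items remain pending, and unclaimed pending items are *dropped*.

If $(k,i)$ is learned, the record determines the first $|p_k|+2^i$ bits of $v_k$. At the end of the phase, extend each $p_k$ to the longest prefix obtained in this way.

*Most claims are correct.* Call a round *bad* if it makes at least one claim and at least half of its claims are wrong. Fix the input and condition on everything before the round.

An execution of step 2 that claims $a$ items is a sequence $(y^1,I_1),\dots,(y^r,I_r)$ with disjoint nonempty sets of total size $a$. There are at most $2^a$ choices for the sizes. Given the sizes, there are at most $N^a$ choices for the sets. Since $c(y^j)<2R|I_j|$, equation 5.3 leaves at most $2^{2Ra}$ choices for the paths. Hence there are at most $2^{4Ra}$ candidate sequences, and this collection does not depend on the fresh hash functions.

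A fixed candidate with at least $a/2$ wrong predictions passes all its hash tests with probability at most $2^{-sa/2}$, because different items have independent hash functions. Therefore,

$$\Pr[\text{the round is bad}]\le\sum_{a\ge1}2^{4Ra-sa/2}=\sum_{a\ge1}2^{-ga}\le\frac1{4PR}. \tag{5.4}$$

With probability at least $3/4$, no round is bad. Assume this from now on. Each round then at least halves the number of pending items, so none remains at the end of a phase.

*Progress on the true path.* Let $\lambda_k\in\{1,\dots,m\}$ be the first position at which $v_k$ and $\theta_k(y^*)$ differ, and put $\rho_k=\max(0,\lambda_k-|p_k|)$. Position $k$ is open for $y^*$ exactly when $\rho_k\ge1$. In that case, $(k,\lfloor\log_2\rho_k\rfloor)$ is an item, and $y^*$ predicts its value correctly. Call these $c(y^*)$ items *critical*.

A round drops at most $c(y^*)/(2R)$ critical items. Otherwise step 2 could have continued with $y^*$ and these items. Since every item is eventually learned or dropped, the phase learns at least $c(y^*)/2$ critical items.

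Let $\Phi$ be the sum of the binary lengths of $\rho_1,\dots,\rho_t$, where 0 has length 0. Then $\Phi\le\mu c(y^*)$. No $\rho_k$ ever increases. Learning a critical item $(k,i)$ reduces $\rho_k$ to at most $\rho_k-2^i<2^i$, which shortens it by at least one digit. Thus a phase replaces $\Phi$ by at most

$$\Phi-\frac{c(y^*)}2\le\left(1-\frac1{2\mu}\right)\Phi. \tag{5.5}$$

Initially $\Phi\le N$. After $P$ phases, $\Phi\le Ne^{-P/(2\mu)}<1$. Then $c(y^*)=0$, and the record determines $y^*$ as the only admissible path.

*The circuit.* In each round, reserve $s+2$ bits of the record for each pair $(k,i)$ with $i<\mu$, and fill unused places with zeros. The record has length $PRN(s+2)=O(t\log^5t)$.

Once the hash functions are fixed, each bit written in step 1 or step 3 is a function of the earlier record and of one fixed string $v_k$. Each round is therefore two layers of tables of fan-in $O(t\log^5t)$. One more layer outputs the first admissible path. The depth is $2PR+1=O(\log^3t)$.

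Finally, take $8tm+1$ independent copies and output their bitwise majority, which adds depth $O(\log t)$. By Hoeffding's inequality, the result is wrong on a fixed input with probability less than $e^{-tm}$. There are at most $2^{tm}$ inputs, so some choice of the hash functions is correct on all of them. □

**5.2 Heaviside Networks.** We now obtain the main result.

**Theorem 1.** *For any neural network with $n$ nodes, Heaviside activation functions, and arbitrary real weights and biases, there exists a BDD with $2^{O(\sqrt n\,\Lambda^5)}$ nodes that is equivalent to it on $S$.*

**Proof.** Each node is a threshold function of at most $dq+n$ bits $X_{iv}$ and $y_j$. Apply lemma 2 to its parameters, with one linear function for each assignment to these bits, and clear the denominator. We may thus assume that all parameters are integers with polynomially many bits.

Let $t=\max(2,\lceil\sqrt n/\Lambda\rceil)$. Divide the nodes into blocks of $t$ nodes, padding with unused nodes if necessary. Consider a block, and number its nodes $1,\dots,t$. Its incoming sums are computed in depth $O(\Lambda)$ from the input bits and the outputs of earlier blocks.

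Node $k$ outputs 1 exactly when $u_k\ge-\sum_{j<k}W_{kj}y_j$, where the sum is within the block. Let $T_1<\dots<T_M$, with $M\le2^{t-1}$, be the possible values of the right-hand side. Encode $T_i$ by $2i-1$, and encode $u_k$ by

$$v_k=2\,|\{i:T_i\le u_k\}|. \tag{5.6}$$

These codes have $t+1$ bits. The code $v_k$ never equals the code of a threshold, and $u_k\ge T_i$ holds exactly when $v_k>2i-1$. Lemma 3 in dimension one computes $v_k$ with fan-in $O(t)$ and depth $O(\Lambda)$, in parallel for all $k$. Lemma 4 then computes the outputs of the block.

Connecting the blocks gives a table circuit with

$$B=O(t\log^5t)=O(\sqrt n\,\Lambda^4),\qquad h=O(\lceil n/t\rceil\Lambda^3)=O(\sqrt n\,\Lambda^4).$$

The theorem follows from lemma 1. □

A two-input Boolean gate is expressed by a constant number of Heaviside nodes. Hence any exponent below $1/2$ in theorem 1 would also improve the bounds of Williams (2025) and Shalunov (2025) for ordinary circuits. Some dependence on $q$ is necessary, since the single node $H(x_1-x_2)$ on $\{1,\dots,q\}^2$ needs $q-1$ different tests of $x_1$.

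## 6 Comparison of Real-Valued Networks and Binary Decision Diagrams

In ReLU and sigmoid networks, the nodes pass long numbers to one another. Rounding them to a few bits can change the output, because errors grow exponentially with the depth. We therefore keep the long numbers and process them with two-input gates. Tables supply only the information that makes this processing parallel.

**6.1 Piecewise Linear Networks.** Fix a piecewise linear function $f$ with finitely many pieces and rational breakpoints, slopes, and intercepts. Continuity is not required. ReLU and leaky ReLU are examples. Constants below may depend on $f$.

**Theorem 2.** *Let $1\le w\le n$ be an integer. Consider a network with $n$ nodes and activation function $f$ in which each $W_{kj}$ is a multiple of $2^{-w}$ of absolute value at most $2^w$. The input weights and biases may be arbitrary real numbers. Then there exists a BDD with $2^{O(n^{2/3}w^{1/3}\Lambda^2)}$ nodes that is equivalent to the network on $S$.*

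**Proof.** Declare 0 to be a breakpoint, and regard each breakpoint as a piece by itself. A *pattern* $\pi$ assigns a piece to each node of a block. The piece of node $n$ determines the output. Let $Q$ be $2^w$ times a common denominator of the parameters of $f$.

Consider a block of at most $t$ nodes, and replace each activation by the affine function on the piece given by $\pi$. Successive substitution yields

$$Q^tz_k=Z_{k,\pi}(u),\qquad Q^{t+1}y_k=Y_{k,\pi}(u), \tag{6.1}$$

where $Z_{k,\pi}$ and $Y_{k,\pi}$ are affine with integer coefficients. Each coefficient is a sum over at most $2^t$ paths in the block, so its absolute value is $2^{O(tw)}$. Moreover, $Z_{k,\pi}$ depends only on the pieces of nodes before $k$. By induction on $k$, the true pattern is therefore determined by the signs of

$$Z_{k,\pi}(u)-Q^t\gamma, \tag{6.2}$$

taken over all nodes $k$, patterns $\pi$, and breakpoints $\gamma$.

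We first remove the real parameters. Take the whole network as one block, so that $u=\xi$. For each $\mathbf x\in S$, the expressions 6.2 are affine in the $ndq$ parameters $a_{kiv}$, with integer coefficients of absolute value $2^{O(nw)}$. By lemma 2, we can replace these parameters by rationals without changing any true pattern. Their numerators and common denominator $D_0$ have polynomially many bits.

Now use blocks of at most $t=\lceil(n/w)^{1/3}\rceil$ nodes. After $j$ blocks, represent all computed values exactly over the denominator $D_j=D_0Q^{j(t+2)}$. All integers involved have polynomially many bits. Block $j$ is evaluated in three steps:

1. With $D=QD_{j-1}$, compute the integer vector $U=Du$ in depth $O(\Lambda)$.
2. Multiplied by $D$, the expressions 6.2 are $2^{O(t)}$ affine functions of $U$ with integer coefficients. Their linear parts have norm $2^{O(tw)}$. By lemma 3, compute the true pattern with fan-in $O(t^2w)$ and depth $O(\Lambda)$.
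3. The pattern has $O(t)$ bits, so one layer of tables outputs the coefficients of all $Y_{k,\pi}$. Compute the integers $D_jy_k=D\,Y_{k,\pi}(U/D)$ by multiplications and additions in depth $O(\Lambda)$.

The whole circuit has fan-in $O(n^{2/3}w^{1/3})$ and depth $O(n^{2/3}w^{1/3}\Lambda)$. Apply lemma 1. □

**6.2 Sigmoid Networks.** Let $\sigma(z)=1/(1+e^{-z})$. A network has *margin* $\eta$ if, on every input under consideration, the value of the winning class exceeds all others by at least $\eta$. Here the tables supply a starting point for Newton's method.

**Theorem 3.** *Let $1\le w\le n$ be an integer, and let $L$ be polynomial. Consider a network with $n$ nodes and activation function $\sigma$ or $\tanh$ whose real parameters satisfy $|W_{kj}|\le2^w$ and $|b_k|,|A_{ki}v|\le2^L$ for $v\in S_i$. If it has margin $2^{-L}$ on $S'\subseteq S$, then there exists a BDD with $2^{n^{2/3}w^{1/3}\Lambda^{O(1)}}$ nodes that is equivalent to it on $S'$.*

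**Proof.** Since $\tanh z=2\sigma(2z)-1$, it suffices to treat $\sigma$. The scan in section 3.2 finds the winning class whenever the comparisons involving that class are correct. It is thus enough to compute $z_n$ with error less than $2^{-L}$.

Put $K=n2^{w+1}\ge4$, $L'=\lceil L+(n+5)\log_2K\rceil$, and $\delta=2^{-L'}$. All norms are maximum norms and the matrix norms they induce.

Consider a block of $t$ nodes with internal weight matrix $V$. This matrix is strictly lower triangular, and $\|V\|\le K-1$. The block's output $y(u)$ is the unique zero of $G_u(y)=y-\sigma(u+Vy)$. Since $|\sigma'|\le1$, induction over the nodes gives

$$\|y-y(u)\|\le K^t\|G_u(y)\|\qquad\text{for every }y. \tag{6.3}$$

We show how to compute $y(u)$ within $\delta$ when $u$ is given with polynomially many bits.

First, let $\epsilon=K^{-2t-5}$. Obtain $\tilde u$ by truncating each $u_k$ to absolute value at most $\lceil K+\ln(1/\epsilon)\rceil$ and rounding to $\lceil\log_2(1/\epsilon)\rceil$ binary places. For every $|a|\le K$, we have $|\sigma(u_k+a)-\sigma(\tilde u_k+a)|\le\epsilon$. Hence $\|G_u(y(\tilde u))\|\le\epsilon$. The vector $\tilde u$ has $O(t^2\log K)$ bits, so one layer of tables of that fan-in outputs $y(\tilde u)$ within $\epsilon$. By equation 6.3, this starting point has error at most $2K^t\epsilon\le K^{-t-2}/4$.

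Next, apply Newton's method to $G_u$. The Jacobian is $I-M$, where $M=\mathrm{diag}(\sigma'(u+Vy))V$ is strictly lower triangular. Its inverse is $I+M+\dots+M^{t-1}$ and has norm at most $K^t$. Since $|\sigma''|\le1$, a Newton step computed within $\delta/2$ turns an error $e$ into an error at most $K^{t+2}e^2+\delta/2$. For $E=2K^{t+2}e$, this means

$$E_{\rm new}\le\max\left(E^2,\ 2K^{t+2}\delta\right). \tag{6.4}$$

Both the initial $E$ and $2K^{t+2}\delta$ are at most $1/2$. After $\lceil\log_2L'\rceil$ steps, the error is therefore at most $\delta$.

Each step needs only polynomially many bits of the weights and of the values of $\sigma$ and $\sigma'=\sigma(1-\sigma)$. To obtain $\sigma(z)$ to $r$ bits, return 0 or 1 if $|z|>r$, and otherwise use $O(r)$ terms of the exponential series and a division. Scalar and matrix powers are computed by balanced products. Thus a step has depth $\Lambda^{O(1)}$ with two-input gates.

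Finally, evaluate the blocks in order, forming each incoming sum within $\delta$ from the values already computed. The resulting vector $\hat y$ satisfies

$$\Big|\hat y_k-\sigma\Big(\xi_k+\sum_{j<k}W_{kj}\hat y_j\Big)\Big|\le2K\delta\qquad(k=1,\dots,n).$$

Equation 6.3, applied to the whole network, bounds its error by $2K^{n+1}\delta$. We obtain $z_n$ within $3K^{n+2}\delta<2^{-L}$. With blocks of at most $t=\lceil(n/w)^{1/3}\rceil$ nodes, the fan-in and the depth are both $n^{2/3}w^{1/3}\Lambda^{O(1)}$. Apply lemma 1. □

## 7 Conclusion

In this letter, we have shown that a Heaviside network with $n$ nodes has an equivalent BDD with $2^{\tilde O(\sqrt n)}$ nodes, whatever its depth, connections, and real weights. We have also shown that $2^{\tilde O(n^{2/3})}$ nodes suffice for the ReLU and sigmoid networks of section 6 when $w$ is polylogarithmic.

Read in the other direction, these results turn lower bounds for BDDs into lower bounds on the number of neurons. A function of $d$ bits that needs $2^{\Omega(d)}$ BDD nodes needs $d^{2-o(1)}$ Heaviside nodes and $d^{3/2-o(1)}$ such ReLU or sigmoid nodes, at every depth.

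We do not know whether the exponent $2/3$ can be lowered to $1/2$. Our proofs also do not cover ReLU networks with arbitrary real weights between nodes, or sigmoid networks without a margin. Whether these always have BDDs with $2^{o(n)}$ nodes remains open.
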